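# Joint null limits of the difference and ratio statistics for two covariance matrices, with arbitrary spectrum and up to the hard edge

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathbf S_1,\mathbf S_2$ be $p\times p$ sample covariance matrices with $n_1,n_2$ degrees of freedom and a common population matrix $\Sigma$. The statistics $T_{\rm d}={\rm tr}(\mathbf S_1-\mathbf S_2)^2$ and $T_{\rm r}={\rm tr}(\mathbf S_1\mathbf S_2^{-1}-I)^2$ are known to be jointly asymptotically normal when $\Sigma$ has a bounded, convergent spectrum, $p,n_1,n_2$ grow proportionally, and $\lim p/n_2<1$. In the same independent component model with four moments, we find their joint limit for every positive definite $\Sigma$ and all sequences with $p\le n_2$ and $p,n_1\to\infty$. The one further restriction is $p=O(n_1)$ when the components of the first sample are $\pm1$. If $n_2-p\to\infty$, the limit couples a Gaussian quadratic form with a normal variable through one explicit parameter. If $n_2-p$ is fixed, the statistics become independent and $T_{\rm r}$ has a universal non-normal limit. For components other than $\pm1$, joint normality holds exactly when $n_2-p\to\infty$ and $\|\Sigma\|^2/{\rm tr}\Sigma^2\to0$.

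**MSC2020 subject classifications:** Primary 62H15, 62H10; secondary 60B20.

**Keywords and phrases:** Fisher matrix, hard edge, high-dimensional covariance matrices, joint limit law, martingale.

## 1. Introduction

Procedures that pool two samples presuppose a common covariance matrix, and checking this requires statistics with a known null behavior. For $k=1,2$, consider observations $\mathbf x_{k1},\dots,\mathbf x_{kN_k}$ from a $p$-dimensional population with unknown mean $\boldsymbol\mu_k$ and covariance matrix $\Sigma_k$. Put $n_k=N_k-1$ and $\mathbf S_k=n_k^{-1}\sum_i(\mathbf x_{ki}-\bar{\mathbf x}_k)(\mathbf x_{ki}-\bar{\mathbf x}_k)^\top$. The testing problem is
$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2.\tag{1.1}$$
Zou, Lin, Zheng and Tian [14] showed that neither of
$$T_{\rm d}={\rm tr}(\mathbf S_1-\mathbf S_2)^2,\qquad T_{\rm r}={\rm tr}(\mathbf S_1\mathbf S_2^{-1}-I_p)^2$$
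dominates the other in power, and proposed to combine them. Their Theorem 2.1 gives a bivariate normal null limit under four moments. It requires the common matrix $\Sigma$ to have a bounded norm and a limiting spectral distribution, and it requires
$$\lim p/n_1\in(0,\infty),\qquad \lim p/n_2\in(0,1).\tag{1.2}$$
We know of no later extension of this joint law.

More is known about the marginals. Normal limits for statistics of Frobenius type are given in [7, 4]. Chi-square mixture approximations appear in [11, 9]; in the independent component model, [9] assumes eight moments and balanced samples. The statistic $T_{\rm r}$ is a linear spectral statistic of a Fisher matrix, so [12, 13] apply to it under (1.2). When $n_2-p$ is bounded, $T_{\rm r}$ is governed by the smallest eigenvalues of $\mathbf S_2$. Their universality for uncentered data with many moments is due to Tao and Vu [8]. Hotelling's statistic near this boundary is studied in [5].

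Our contributions concern the null hypothesis in the model of [14]. (1) We remove all conditions on the spectrum of $\Sigma$ and obtain the joint law also when $T_{\rm d}$ is not asymptotically normal. (2) We replace (1.2) by $p\le n_2$ and $p,n_1\to\infty$, with the exception for $\pm1$ components stated in Assumption B. This includes $n_2-p\to\infty$ arbitrarily slowly, and $p=n_2$. (3) For components other than $\pm1$, we give a necessary and sufficient condition for joint normality. Under that condition the combined test keeps its level.

The proof adds one coordinate at a time. This is Girko's method of perpendiculars, used for log-determinants in [6, 2]. We show that it yields an exact expansion of $T_{\rm r}$ whose terms can be controlled in all regimes with $n_2-p\to\infty$ at once. For fixed $n_2-p$ we use the idea of [8] of projecting the last rows onto the orthogonal complement of the others; a conditional Lindeberg argument for this projection also occurs in [5]. The marginal approximation of $T_{\rm d}$ is a Gaussian replacement of the kind used in [10, 11, 9].

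Section 2 states the joint limit and the resulting tests. The proofs are in the Appendix.

## 2. Main results

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. Throughout, $H_0$ holds with $\Sigma_1=\Sigma_2=\Sigma$, and we assume the following.

- **Assumption A.** $\mathbf x_{ki}=\boldsymbol\mu_k+\Sigma^{1/2}\mathbf w_{ki}$, where $\Sigma$ is any positive definite matrix. All entries of the $\mathbf w_{ki}$ are independent. Those of sample $k$ have a common law, not depending on $p$, with mean $0$, variance $1$ and fourth moment $3+\beta_k<\infty$.
- **Assumption B.** $p\le n_2$, $p\to\infty$ and $n_1\to\infty$. If $\beta_1=-2$, which means that the entries of the first sample are $\pm1$, then $p/n_1$ is also bounded.

None of the following quantities is assumed to converge:
$$y_k=\frac p{n_k},\quad \nu=n_2-p,\quad \bar y=1-y_2,\quad h^2=y_1\bar y+y_2,\quad f=h^2+y_2\bar y,\quad \beta_y=\beta_1y_1+\beta_2y_2 .$$
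We set $T_{\rm r}=0$ when $\mathbf S_2$ is singular.

### 2.1. Joint limiting null distribution of $T_{\rm d}$ and $T_{\rm r}$

Define
$$Z_{\rm d}=\frac{T_{\rm d}-\sum_{k=1}^2n_k^{-1}\{{\rm tr}^2\mathbf S_k+{\rm tr}\Sigma^2+\beta_k{\rm tr}(\Sigma\circ\Sigma)\}}{2(n_1^{-1}+n_2^{-1})\,{\rm tr}\Sigma^2}.\tag{2.1}$$
For $\nu\ge1$ define $Z_{\rm r}=(T_{\rm r}-\mu_{\rm r})/\sigma_{\rm r}$ and $\rho$ by
$$\begin{aligned}
\mu_{\rm r}&=p\Big(1-\frac2{\bar y}+\frac{y_1}{\bar y^2}+\frac1{\bar y^3}\Big)+\frac{h^2+2y_2f+y_2^2+\beta_y\bar y^2+2\beta_2y_2\bar yf}{\bar y^4},\\
\sigma_{\rm r}^2&=\frac{4h^4+8h^2(f+y_2)^2+4\beta_y\bar y^2f^2}{\bar y^8},\\
\rho&=\rho_0\,\frac{{\rm tr}^2\Sigma}{p\,{\rm tr}\Sigma^2},\qquad \rho_0=\frac{2\{(y_1+y_2)\bar y+2y_2f\}}{\bar y^3\sigma_{\rm r}}.
\end{aligned}\tag{2.2}$$

Two reference variables are needed. Let $\mathcal Z$ be a symmetric $p\times p$ matrix with independent centered normal entries on and above the diagonal. Their variance is $1$ off the diagonal and $2+\bar\beta$ on it, where $\bar\beta=(N_2\beta_1+N_1\beta_2)/(N_1+N_2)$. Put
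$$Y^*=\frac{{\rm tr}(\Sigma\mathcal Z)^2-{\rm E}\,{\rm tr}(\Sigma\mathcal Z)^2}{2\,{\rm tr}\Sigma^2},\qquad \varphi_p(s)={\rm E}e^{isY^*}.$$
For an integer $J>\nu$, let $\mathcal W_J$ be a standard real Wishart matrix of dimension $J-\nu$ with $J$ degrees of freedom.

**Theorem 2.1.** *Under Assumptions A–B, $\mathbf S_2$ is invertible with probability tending to one, and the following hold for all real $s,t$.*

*(I) If $\nu\to\infty$, then*
$${\rm E}\,e^{isZ_{\rm d}+itZ_{\rm r}}-\varphi_p(s)\,e^{-t^2/2-\rho st}\to0 .$$

*(II) Let $\nu\ge0$ be fixed. As $J\to\infty$, $J^{-2}{\rm tr}\mathcal W_J^{-2}$ converges in law to a positive variable $\mathcal H_\nu$ without atoms, and*
$${\rm E}\,e^{isZ_{\rm d}+itT_{\rm r}/n_2^4}-\varphi_p(s)\,{\rm E}e^{it\mathcal H_\nu}\to0 .$$

**Remark 2.1.** The variables $Y^*$ are tight, and every sequence has a subsequence of type (I) or (II). The theorem therefore describes all limit points. By (A.5) below, $0\le\rho_0\le C\bar y/(1+h)$. Hence the two statistics are asymptotically independent if $y_2\to1$, if $y_1\to\infty$, or if ${\rm tr}^2\Sigma=o(p\,{\rm tr}\Sigma^2)$.

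**Corollary 2.1.** *Suppose Assumptions A–B hold. If $\nu\to\infty$ and*
$$\|\Sigma\|^2/{\rm tr}\Sigma^2\to0,\tag{2.3}$$
*then ${\rm E}\,e^{isZ_{\rm d}+itZ_{\rm r}}-e^{-(s^2+2\rho st+t^2)/2}\to0$. Conversely, if some deterministic centering and scaling of $T_{\rm r}$ converges to $N(0,1)$, then $\nu\to\infty$. If $\beta_1,\beta_2>-2$ and $Z_{\rm d}$ converges to $N(0,1)$, then (2.3) holds.*

**Remark 2.2.** Expanding (2.2) shows that $\mu_{\rm r}$ is the $\mu_{20}$ of [14]. Under the assumptions of that paper, $\sigma_{\rm r}^2$ and $2(y_1+y_2)\rho_0\sigma_{\rm r}(p^{-1}{\rm tr}\Sigma)^2$ converge to its $\sigma_{220}$ and $\sigma_{120}$. Thus Theorem 2.1 of [14] is a special case. In particular, its centering of $T_{\rm r}$ needs no correction however slowly $n_2-p$ diverges.

### 2.2. Test procedures

As in [14], take $\beta_1,\beta_2$ as known, and let
$$\mathbf S=\frac{n_1\mathbf S_1+n_2\mathbf S_2}{n_1+n_2},\qquad \hat\tau={\rm tr}\mathbf S^2-\frac{{\rm tr}^2\mathbf S}{n_1+n_2}.$$
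Obtain $\hat Z_{\rm d}$ from (2.1) by substituting $\hat\tau$ for ${\rm tr}\Sigma^2$ and ${\rm tr}(\mathbf S\circ\mathbf S)$ for ${\rm tr}(\Sigma\circ\Sigma)$. Let $t_\alpha$ be the upper $\alpha$ quantile of the larger absolute value of a standard normal pair with correlation $\min\{1,\rho_0{\rm tr}^2\mathbf S/(p\hat\tau)\}$.

**Theorem 2.2.** *Under Assumptions A–B and (2.3), each of the following tests has size tending to $\alpha$.*

*(I) For $\nu\to\infty$: reject when $\max(|\hat Z_{\rm d}|,|Z_{\rm r}|)>t_\alpha$.*

*(II) For fixed $\nu$, with $\alpha'=1-\sqrt{1-\alpha}$: reject when $|\hat Z_{\rm d}|$ exceeds the upper $\alpha'/2$ normal quantile, or $T_{\rm r}/n_2^4$ exceeds the upper $\alpha'$ quantile of $\mathcal H_\nu$.*

**Remark 2.3.** Test (I) is Test 1 of [14] without its finite-sample variance adjustment. Condition (2.3) cannot be omitted. For a fixed positive equicorrelation, Theorem 2.1(I) gives an independent pair $(\chi_1^2-1,N(0,1))$ as the limit. The nominal $0.05$ test then has limiting size about $0.0955$.

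## Appendix

Section A.1 contains the preparations, Section A.2 proves the results of Section 2, and Section A.3 collects the lemmas.

Constants in $\lesssim$ and $\asymp$ depend only on the two entry laws and, if $\beta_1=-2$, on $\sup y_1$. We write $\langle A,B\rangle={\rm tr}AB$ and abbreviate "uniformly integrable" to UI. By scaling we assume ${\rm tr}\Sigma^2=1$.

Let $N=N_1+N_2$, and let $W$ be the $p\times N$ matrix whose columns $\mathbf w_1,\dots,\mathbf w_N$ are the $\mathbf w_{1i}$ followed by the $\mathbf w_{2i}$. Its entries are $w_{li}$ and its rows are $r_l=(u_l,v_l)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$. Let $\mathcal F_k=\sigma(r_1,\dots,r_k)$ and ${\rm E}_k={\rm E}(\cdot\mid\mathcal F_k)$, and let ${\rm E}^{(l)}$ denote integration over $r_l$ alone. The rows are exchangeable, and $T_{\rm r}$ depends neither on their order nor on $\Sigma$. We may therefore replace $\Sigma$ by $\Sigma^\Pi=\Pi\Sigma\Pi^\top$ for any permutation matrix $\Pi$.

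The centering projections on $\mathbb R^{N_1}$ and $\mathbb R^{N_2}$ are $P_1$ and $P_2$. For a matrix $X$ indexed by one or both samples, $\mathcal D(X)$ is its diagonal with the average over each sample subtracted.

### A.1. Preparatory works for proving Theorem 2.1

**Skeleton of Step 1.** For $\nu\to\infty$, we show that $Z_{\rm r}=\sum_lD_l+o_P(1)$, where $D_l$ is a centered quadratic form in $r_l$ with $\mathcal F_{l-1}$-measurable coefficients.

**Skeleton of Step 2.** For any $\nu$, we reduce $Z_{\rm d}$ to a degenerate $U$-statistic $Y$. We find its law and its dependence on one row.

**Skeleton of Step 3.** For $\nu\to\infty$, we compute the covariance of $D_l$ and $Y$ given all rows but $r_l$. Lemma A.5 turns this into the joint law.

#### Step 1

*The recursion.* At stage $k\in\{0,\dots,p\}$ put $m=n_2-k$. Let $U$ and $V$ have rows $u_1,\dots,u_k$ and $v_1,\dots,v_k$. When $\Theta=(VP_2V^\top)^{-1}$ exists, define
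$$Q=P_2-P_2V^\top\Theta VP_2,\qquad B=P_1U^\top\Theta VP_2,\qquad F=BB^\top=P_1U^\top\Theta UP_1,$$
$$L=(P_1,-B),\qquad H=LL^\top=P_1+F,\qquad \tilde Q={\rm diag}(0,Q),\qquad t_j={\rm tr}H^j .$$
At stage $0$, $Q=P_2$ and $B=0$. The matrix $Q$ is a projection of rank $m$. The matrix $B$ is determined by $B\mathbf 1=0$, $BQ=0$ and $Bv_l=P_1u_l$ for $l\le k$.

Primes denote stage $k+1$. Write $r=(u,v)=r_{k+1}$, $z=Lr$, $\eta=Qv$ and $\chi=m/(v^\top Qv)$. The characterization of $B$ gives
$$Q'=Q-\frac\chi m\eta\eta^\top,\qquad B'=B+\frac\chi mz\eta^\top,\qquad F'=F+\frac\chi mzz^\top.\tag{A.1}$$
At stage $p$ we have $T_{\rm r}=c^2{\rm tr}F^2-2c\,{\rm tr}F+p$, where $c=n_2/n_1$.

For $\nu\ge1$ introduce the scales
$$R=\Big(\frac1p+\frac1\nu+\frac1{n_1}\Big)^{-1},\quad \Lambda=\frac{n_1p}R,\quad \Gamma=\Lambda-n_1=p+\frac{n_1p}\nu,\quad x=\frac{n_1n_2}m,\quad \lambda=\frac\Lambda m.\tag{A.2}$$
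Put $x_*=n_1/\bar y$, $G=F/\lambda$ and $g_j={\rm tr}G^j$.

Now let $\nu\to\infty$, so that $R\to\infty$. Lemma A.2 provides decreasing events $\mathcal E_k\in\mathcal F_k$ with $P(\mathcal E_p)\to1$, and deterministic increasing functions $\bar g_j\lesssim R$. On $\mathcal E_k$, all earlier steps have $\chi\le2$, and $g_j=\bar g_j+o(R)$ for $j\le5$. Random quantities of stage $k$ are set to zero outside $\mathcal E_k$. Sums run over $0\le k<p$, and all estimates are uniform in $k$.

*An exact identity.* Let $\xi(X)=r^\top Xr-{\rm tr}X$. For a symmetric matrix $K=P_1KP_1$ put
$$X(K)=L^\top KL-m^{-1}{\rm tr}(KH)\tilde Q,\qquad \xi_K=\xi(X(K)).$$
Then $\chi z^\top Kz={\rm tr}KH+\chi\xi_K$. Writing $\xi_P$ for $\xi_{P_1}$, we get from (A.1)
$$t_1'=t_1+\frac{t_1+\chi\xi_P}m,\qquad t_2'=t_2+\frac{2(t_2+\chi\xi_H)}m+\frac{(t_1+\chi\xi_P)^2}{m^2}.$$
Hence $\mathcal I=(m+1)t_1$ and $\mathcal J=(m+1)\{(m+2)t_2-t_1^2\}$ satisfy
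$$\mathcal I'-\mathcal I=\chi\xi_P,\qquad \mathcal J'-\mathcal J=2(m+1)\chi\xi_H+\chi^2\xi_P^2 .$$
At stage $p$, $t_1=\mathcal I/(\nu+1)$ and $(\nu+1)(\nu+2)t_2=\mathcal J+\mathcal I^2/(\nu+1)$. Also $T_{\rm r}$ equals $c^2t_2-2c(c+1)t_1$ plus a constant. So on $\mathcal E_p$,
$$T_{\rm r}=\bar T+\frac{c^2}{(\nu+1)(\nu+2)}\Big\{\sum(2\chi\xi_K+\chi^2\xi_P^2)+\frac{(\sum\chi\xi_P)^2}{\nu+1}\Big\},\tag{A.3}$$
where from now on
$$K=(m+1)F+\gamma P_1,\qquad \gamma=m-\nu-1+\frac{n_1p}{\nu+1}+\frac{n_1(p-2)}{n_2}.$$
The constant $\bar T$ is obtained by giving $\mathcal I,\mathcal J$ their initial values. Expansion in $1/\nu$ gives
$$\begin{aligned}\bar T&=\frac{n_2^2p(p-1)}{n_1(\nu+1)(\nu+2)}+\frac{n_2^2(n_2+1)p}{(\nu+1)^2(\nu+2)}-\frac{2n_2p}{\nu+1}+p\\
&=p\Big(1-\frac2{\bar y}+\frac{y_1}{\bar y^2}+\frac1{\bar y^3}\Big)-\frac{h^2+2y_2f+y_2^2}{\bar y^4}+O\Big(\frac{h^2}{\nu\bar y^4}\Big).\end{aligned}\tag{A.4}$$
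With $\bar\gamma=m-\nu+n_1p/\nu+n_1y_2$ we have $0\le\bar\gamma\le2\Gamma$ and $|\gamma-\bar\gamma|\le4\Gamma/R$.

*Orders of magnitude.* We have $h^2\le f\le f+y_2\le3h^2$ and $(y_1+y_2)\bar y\le h^2$. With $\delta=\min(\beta_1+2,2)$,
$$\beta_y\bar y^2f^2\ge(\delta y_1\bar y-2h^2)(f+y_2)^2 .$$
Thus $\bar y^8\sigma_{\rm r}^2\ge4h^4(1+\delta y_1\bar y)$. Since $\Gamma=x_*h^2$ and $\Lambda=x_*(1+y_1\bar y)$, Assumption B yields
$$\bar y^4\sigma_{\rm r}\asymp h^2(1+h),\qquad \Omega:=n_1^2\bar y^2\sigma_{\rm r}\asymp\Gamma\sqrt{x_*\Lambda}.\tag{A.5}$$
This is the only use of the restriction on the case $\beta_1=-2$.

The weights $\pi_k=\nu/(y_2m^2)=x^2/(n_1px_*)$ satisfy $\sum\pi_k\le1$, $\pi_k\le1/R$ and $\sum\sqrt{\pi_k/m}\le2$. By (A.5),
$$a^2:=\frac{\Gamma^2x^2}R\asymp\Omega^2\pi_k,\qquad b^2:=x^2\Big(\frac1{n_1}+\frac1\nu\Big)=\Gamma x_*\pi_k\lesssim\Omega\pi_k .\tag{A.6}$$
Clearly $\Gamma b\le a$. From $p\Lambda\le2\Gamma n_2$ we get $\Lambda R(1+\lambda)\le3\Gamma x$ and $R\lambda^2\le2b^2$. Inserting $g_j\lesssim R$ and $\gamma\lesssim\Gamma\le\Lambda$ term by term gives
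$$\begin{gathered}t_1\lesssim x,\qquad t_2\lesssim n_1+R\lambda^2\lesssim b^2,\qquad {\rm tr}K\lesssim n_1\Gamma,\qquad {\rm tr}KH\lesssim\Gamma x,\\ {\rm tr}(KH)^2\lesssim n_1\Gamma^2+R\Lambda^2(1+\lambda)^2\lesssim a^2 .\end{gathered}\tag{A.7}$$
Since $L\tilde Q=0$, we have $\|X(K)\|_F^2={\rm tr}(KH)^2+{\rm tr}^2(KH)/m$. Since $\|G\|\le g_5^{1/5}$, we have $\|KH\|\lesssim R^{2/5}\Lambda(1+\lambda)\lesssim R^{-1/10}a$. Together with Lemma A.3, this gives
$$\begin{gathered}\|X(K)\|_F\lesssim a,\qquad \|X(K)\|=o(a),\qquad {\rm E}\|\mathcal D(X(K))\|^2=o(a^2),\\ \|X(P_1)\|_F\lesssim b,\qquad {\rm E}\|\mathcal D(X(P_1))\|^2=o(b^2).\end{gathered}\tag{A.8}$$
Here first moments of $\|\mathcal D(X)\|$ were converted to second moments using $\|\mathcal D(X)\|\le\|X\|_F$.

*Conditional moments.* The two diagonal blocks of $X(K)$ have traces ${\rm tr}K$ and $-{\rm tr}K$. By Lemma A.1(a) and (A.8), with errors measured in $L^1$,
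$$\begin{aligned}
{\rm E}_k\xi_K^2&=2\,{\rm tr}(KH)^2+\tfrac2m{\rm tr}^2(KH)+p^{-1}\beta_y{\rm tr}^2K+o(a^2),\\
{\rm E}_k\xi_P^2&=2t_2+\tfrac2mt_1^2+p^{-1}\beta_yn_1^2+o(b^2),\\
-\tfrac1m{\rm E}_k\xi_K\xi(\tilde Q)&=\tfrac2m{\rm tr}KH+\beta_2n_2^{-1}{\rm tr}K+o(a/\sqrt m).
\end{aligned}\tag{A.9}$$
The bounds (A.7) hold term by term. Within the same errors, we may therefore replace $g_j,\gamma,(m+1)F$ by $\bar g_j,\bar\gamma,\Lambda G$. Each resulting term is a product of a bounded number of monotone functions of $k$. So replacing the three sums by integrals over $[0,p]$ costs $O(\max a^2)$, $O(\max b^2)$ and $O(\max a/\sqrt m)$. By (A.6), the total errors are $o(\Omega^2)$, $o(\Omega)$ and $o(\Omega)$. Lemma A.4 evaluates the integrals:
$$4\sum{\rm E}_k\xi_K^2=x_*^4\{8h^2(f+y_2)^2+4h^4+4\beta_y\bar y^2f^2\}+o(\Omega^2)=\Omega^2+o(\Omega^2),$$
$$\sum{\rm E}_k\Big\{\xi_P^2-\frac2m\xi_K\xi(\tilde Q)\Big\}=x_*^2\{2(h^2+2y_2f+y_2^2)+\beta_y\bar y^2+2\beta_2y_2\bar yf\}+o(\Omega).$$

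In (A.3), use $\chi\xi_K=\xi_K-\chi\xi_K\xi(\tilde Q)/m$. By Lemma A.1(b), $\xi_P^2/b^2$ and $\xi_K\xi(\tilde Q)/(a\sqrt m)$ are UI. The factor $\chi1_{\{\chi\le2\}}$ is bounded and tends to $1$ in probability, so it can be dropped from these two terms. The weights $b^2/\Omega$ and $a/(\Omega\sqrt m)$ have bounded sums and vanishing maxima. By Lemma A.1(e), the two terms can then be replaced by their conditional means, at a total cost $o_P(\Omega)$. The same bounds give $\sum\chi\xi_P=O_P(\sqrt\Omega)$.

The braces in (A.3) are thus $O_P(\Omega)$, and the factor before them is $\{1+O(1/\nu)\}/(x_*^2\bar y^4)$. Combining this with (A.4) and (A.5), we obtain
$$Z_{\rm r}=\sum D_{k+1}+o_P(1),\qquad D_{k+1}=\xi(A),\quad A=2X(K)/\Omega .\tag{A.10}$$
Moreover, $D_{k+1}^2/\pi_k$ is UI, and there are constants $v^*_l$ with $\sum_lv^*_l\to1$ and $\sum_l{\rm E}|{\rm E}^{(l)}D_l^2-v_l^*|\to0$.

#### Step 2

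Let $\epsilon_i=1/N_1$ in the first sample and $\epsilon_i=-1/N_2$ in the second, and put $\epsilon=\sum\epsilon_i^2=1/N_1+1/N_2$. Then $\sum\epsilon_i=0$ and $\max\epsilon_i^2=o(\epsilon)$. With $\mathbf C_i=\mathbf w_i\mathbf w_i^\top-I$, we claim
$$Z_{\rm d}=Y+o_P(1),\qquad Y=\frac1{2\epsilon}\sum_{i\ne j}\epsilon_i\epsilon_j{\rm tr}(\Sigma\mathbf C_i\Sigma\mathbf C_j),\qquad {\rm E}e^{isY}-\varphi_p(s)\to0.\tag{A.11}$$

*Reduction.* Let $M=W^\top\Sigma W-({\rm tr}\Sigma)I_N$. Its entries on and above the diagonal are centered and uncorrelated, with bounded variances. With $E={\rm diag}(P_1/n_1,-P_2/n_2)$,
$$T_{\rm d}-\sum_kn_k^{-1}{\rm tr}^2\mathbf S_k={\rm tr}(ME)^2-\sum_kn_k^{-3}{\rm tr}^2(MP_k),$$
where $P_k$ acts on its own block. The last sum is $O_P(\epsilon^2)$. Write $E=E_0-E_1$ with $E_0={\rm diag}(\epsilon_i)$. The matrix $E_1$ has zero diagonal and entries $\pm1/(N_kn_k)$ within block $k$. Its matrix absolute value has trace $2\epsilon$, so
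$${\rm E}|{\rm tr}(ME_1)^2|\le{\rm E}\,{\rm tr}(M|E_1|)^2\lesssim\epsilon^2 .$$

Next consider ${\rm tr}(ME_0ME_1)=\sum_{j\ne j'}(E_1)_{jj'}\sum_i\epsilon_iM_{ji}M_{ij'}$. The terms with $i\in\{j,j'\}$ contribute $O(\epsilon^{3/2})$ in $L^1$, by the Cauchy–Schwarz inequality for each $i$. For the others,
$$M_{ji}M_{ij'}=\mathbf w_j^\top\Sigma\mathbf C_i\Sigma\mathbf w_{j'}+\mathbf w_j^\top\Sigma^2\mathbf w_{j'} .$$
The first kernel is centered in each argument and has bounded variance, so it contributes $O(\epsilon^{3/2})$ in $L^2$. The second contributes $O(\epsilon^2)$, because $\sum_{i\ne j,j'}\epsilon_i=-\epsilon_j-\epsilon_{j'}$.

Finally, $\sum\epsilon_i=0$ gives
$${\rm tr}(ME_0)^2=2\epsilon Y+\sum_i\epsilon_i^2\{M_{ii}^2-2\mathbf w_i^\top\Sigma^2\mathbf w_i+1\}.$$
The expressions in braces are independent and UI, with mean $1+\beta_k{\rm tr}(\Sigma\circ\Sigma)$ in sample $k$. Since ${\rm E}Y^2\lesssim1$, Lemma A.1(e) proves the first claim in (A.11).

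*Marginal law.* Replace the $\mathbf C_i$ one at a time by centered Gaussian matrices with the same covariances. At replacement $i$, the part of $Y$ containing $\mathbf C_i$ is $\zeta_i=\langle\mathbf C_i,M_i\rangle$, where $M_i=\epsilon_i\epsilon^{-1}\sum_{j\ne i}\epsilon_j\Sigma\mathbf C_j\Sigma$. We have $\|\Sigma\mathbf C_j\Sigma\|_F\le\mathbf w_j^\top\Sigma^2\mathbf w_j+1$, and the norms of the Gaussian counterparts have bounded fourth moments.

Apply Lemma A.1(b) first to $M_i$ and then conditionally on $M_i$. It shows that $\zeta_i^2\epsilon/\epsilon_i^2$ is UI, both before and after the replacement. The first two conditional moments of $\zeta_i$ are unchanged. So the characteristic function changes in total by $O(\sum_i{\rm E}\min(\zeta_i^2,|\zeta_i|^3))=o(1)$.

In the Gaussian model, $\epsilon^{-1/2}\sum\epsilon_i\mathbf C_i$ has the law of $\mathcal Z$. The omitted terms $i=j$ have total variance $O(\epsilon^{-2}\sum\epsilon_i^4)=o(1)$. This proves (A.11).

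*Dependence on one row.* Fix $l$, and let $\theta_l=(\Sigma^2)_{ll}$, so that $\sum\theta_l=1$ and $\Sigma_{ll}^2\le\theta_l$. A tilde on a $p$-vector or $p\times p$ matrix means that coordinate $l$, or row and column $l$, is set to zero. Insert
$$\mathbf C_i=\tilde{\mathbf C}_i+w_{li}(\mathbf e_l\tilde{\mathbf w}_i^\top+\tilde{\mathbf w}_i\mathbf e_l^\top)+(w_{li}^2-1)\mathbf e_l\mathbf e_l^\top$$
into $Y$. This gives
$$\delta_l:=Y-{\rm E}^{(l)}Y=\epsilon^{-1}\Sigma_{ll}\,r_l^\top\mathcal M(\Sigma)r_l+\sum_id_iw_{li}+{\rm rem}_l,\tag{A.12}$$
where
$$\mathcal M(S)_{ij}=\epsilon_i\epsilon_j\tilde{\mathbf w}_i^\top S\tilde{\mathbf w}_j1_{\{i\ne j\}},\qquad d_i=\frac{2\epsilon_i}\epsilon\sum_{j\ne i}\epsilon_j\tilde{\mathbf w}_i^\top\Sigma\tilde{\mathbf C}_j\Sigma\mathbf e_l .$$
Every kernel here is centered in both columns. Those in ${\rm rem}_l$ contain the vector $\Sigma\mathbf e_l$ twice and have variance $O(\theta_l^2)$. The kernel of $d_i$ has variance at most ${\rm E}\|\Sigma\tilde{\mathbf C}_j\Sigma\mathbf e_l\|^2\lesssim\theta_l$. Consequently
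$${\rm E}\,{\rm rem}_l^2\lesssim\theta_l^2,\qquad {\rm E}\sum_id_i^2+{\rm E}\Big(\sum_{i\in\text{sample }k}d_i\Big)^2\lesssim\theta_l,\qquad {\rm E}\delta_l^2\lesssim\theta_l .\tag{A.13}$$

#### Step 3

Let $\nu\to\infty$ and $l=k+1$. We show that, after a suitable permutation of $\Sigma$, there are constants $c_l$ with
$$\sum_l{\rm E}\big|{\rm E}^{(l)}(D_l\delta_l)-c_l\big|\to0,\qquad \sum_lc_l-\rho\to0 .\tag{A.14}$$
By (A.12),
$${\rm E}^{(l)}(D_l\delta_l)=2\epsilon^{-1}\Sigma_{ll}\langle A,\mathcal M(\Sigma)\rangle+\sum_i({\rm E}w_{li}^3)A_{ii}d_i+{\rm E}^{(l)}(D_l\,{\rm rem}_l).$$
The last term is $O(\sqrt{\pi_k}\,\theta_l)$ in $L^1$. In the middle term, split the diagonal of $A$ into $\mathcal D(A)$ and the two block averages, which are $O(\sqrt{\epsilon\pi_k})$. By (A.8) and (A.13), this term is $o(\sqrt{\pi_k\theta_l})$ in $L^1$. Both errors sum to $o(1)$, for every permutation.

For the first term, write $\Sigma=\alpha_0I+\alpha_1\mathbf 1\mathbf 1^\top/p+\Sigma_\perp$, with $\Sigma_\perp$ orthogonal to $I$ and $\mathbf 1\mathbf 1^\top$. Then $|\alpha_1|\le2$, $\|\Sigma_\perp\|_F\le1$ and $\alpha_0=({\rm tr}\Sigma-\alpha_1)/p=O(p^{-1/2})$. Let $\Pi,\Pi'$ be independent uniform permutations, independent of the data. The matrix $A$ does not depend on them. Let $A^\circ$ be its off-diagonal part.

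*(i) The rank-one part.* We have $\langle A,\mathcal M(\mathbf 1\mathbf 1^\top/p)\rangle=\mathbf q^\top A^\circ\mathbf q$, where $q_i=\epsilon_i\mathbf 1^\top\tilde{\mathbf w}_i/\sqrt p$. Since ${\rm E}\|\mathbf q\|^2\le\epsilon$ and $\|A^\circ\|\le2\|A\|$, this is $o(\epsilon\sqrt{\pi_k})$ in $L^1$ by (A.8).

*(ii) The orthogonal part.* Put $S=\Sigma_\perp^\Pi$ and $S'=\Sigma_\perp^{\Pi'}$. The operator ${\rm E}(S\otimes S)$ has trace at most $1$ and commutes with the action of the symmetric group. Its range is orthogonal to the invariant matrices. The sign representation does not occur, because every matrix position is fixed by a transposition. For $p\ge5$ all other irreducible representations have dimension at least $p-1$. So every nonzero eigenvalue has multiplicity at least $p-1$, and ${\rm E}\langle S,S'\rangle^2\le1/(p-1)$.

Setting row and column $l$ to zero changes $\langle S,S'\rangle$ by at most $3\|S\mathbf e_l\|\|S'\mathbf e_l\|$. Hence ${\rm E}\langle\tilde S,\tilde S'\rangle^2\lesssim1/p$. Given the permutations,
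$$\langle\mathcal M(S),\mathcal M(S')\rangle=\sum_{i\ne j}\epsilon_i^2\epsilon_j^2(\mathbf w_i^\top\tilde S\mathbf w_j)(\mathbf w_i^\top\tilde S'\mathbf w_j)$$
has mean at most $\epsilon^2|\langle\tilde S,\tilde S'\rangle|$ in absolute value. Its variance is $O(\epsilon^2\sum\epsilon_i^4)=o(\epsilon^4)$, because the kernel has a bounded second moment and disjoint pairs are independent. By the Cauchy–Schwarz inequality,
$${\rm E}_\Pi\langle A,\mathcal M(S)\rangle^2\le\|A\|_F^2\{{\rm E}_{\Pi,\Pi'}\langle\mathcal M(S),\mathcal M(S')\rangle^2\}^{1/2}.$$
Thus $\langle A,\mathcal M(S)\rangle=o(\epsilon\sqrt{\pi_k})$ in $L^2$.

*(iii) The identity part.* We claim that, in $L^1$,
$$\epsilon^{-1}\langle A,\mathcal M(I)\rangle=\rho_0k/p+o(\sqrt{p\pi_k}).\tag{A.15}$$
We have ${\rm E}\|\mathcal M(I)\|_F^2\le p\epsilon^2$, $p\pi_k\ge\bar y$ and $\rho_0\lesssim\bar y$. So the left side and $\rho_0k/p$ are both $O(\sqrt{p\pi_k})$ in $L^2$, and it suffices to prove (A.15) in probability.

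Now $\langle A,\mathcal M(I)\rangle=\sum_{j\ne l}r_j^\top E_0A^\circ E_0r_j$. Given $\mathcal F_k$, the rows $j>l$ contribute a centered sum with variance $O(p\pi_k\max\epsilon_i^4)$, which is negligible. For $j\le k$ we have $LE_0r_j=\epsilon P_1u_j$ and $\tilde QE_0r_j=0$. The diagonal part that must be subtracted is
$$\sum_iA_{ii}\epsilon_i^2\sum_{j\le k}w_{ji}^2=\frac{2k}\Omega(N_1^{-2}-N_2^{-2})\,{\rm tr}K+O_P\Big(\big(p\pi_k\textstyle\sum\epsilon_i^4\big)^{1/2}\Big).$$
Therefore, with $\Upsilon=U^\top U-kI$,
$$\epsilon^{-1}\langle A,\mathcal M(I)\rangle=\frac2\Omega\Big\{\epsilon\,{\rm tr}(K\Upsilon)+\frac{2k}{N_2}{\rm tr}K\Big\}+o_P(\sqrt{p\pi_k}).\tag{A.16}$$
By Lemmas A.2 and A.4, ${\rm tr}K=x_*^2\bar yf\{1+o(1)\}$ on $\mathcal E_k$.

To evaluate ${\rm tr}(K\Upsilon)$, fix a unit vector $\mathbf e\in\mathbb R^k$. Let $U_i$ be the columns of $U$, and let $\mathbf q=U^\top\mathbf e$. Then
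$$\mathbf q^\top\Upsilon\mathbf q=\sum_i(\|U_i\|^2-k)q_i^2+\sum_{i\ne j}(q_iU_i)^\top(q_jU_j).$$
The first sum is $O(n_1\sqrt p)$ in $L^1$. The vectors $q_iU_i$ are independent, with mean $\mathbf e$ and covariance matrix of bounded spectral norm. So the second sum has mean $N_1n_1$ and variance $O(n_1^3+n_1^2p)$. Replacing $\mathbf q$ by $P_1\mathbf q$ costs at most $2|\bar q|\,\|\mathbf q\|\,\|\Upsilon\mathbf 1\|$, where $\bar q$ is the average of the $q_i$. By Hölder's inequality with exponents $4,4,2$, this is $O(n_1\sqrt p)$ in $L^1$. Also $\|P_1\mathbf q\|^2=n_1+O(\sqrt{n_1})$ in $L^1$.

Apply these estimates to the eigenvectors of $\Theta$, which is independent of $U$. We get
$${\rm tr}F=n_1\{1+o_P(1)\}\,{\rm tr}\Theta,\qquad {\rm tr}(F\Upsilon)=\{n_1^2+O_P(n_1^{3/2}+n_1\sqrt p)\}\,{\rm tr}\Theta .$$
Moreover $m\,{\rm tr}F=n_1k+o(n_1p)$ on $\mathcal E_k$, and $\gamma\,{\rm tr}(P_1\Upsilon)=O_P(\Lambda\sqrt{n_1p})$. Since $\Lambda\ge\max(n_1,p)$ and $\Lambda=n_1p/R$, it follows that
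$${\rm tr}(K\Upsilon)=n_1^2k+o_P\big(n_1p\sqrt{n_1\Lambda}\big).$$
By $\epsilon\le\Gamma/(n_1p)$ and (A.5), $\epsilon\,n_1p\sqrt{n_1\Lambda}/\Omega\lesssim\sqrt{\bar y}\le\sqrt{p\pi_k}$. Finally,
$$\rho_0=\frac{2p}\Omega\Big\{n_1^2\Big(\frac1{n_1}+\frac1{n_2}\Big)+\frac{2x_*^2\bar yf}{n_2}\Big\}.$$
So (A.16) gives (A.15).

Now put $c_l=2\Sigma^\Pi_{ll}\alpha_0\rho_0k/p$, and note that ${\rm E}(\Sigma_{ll}^\Pi)^2\le1/p$. The quantities in (i) and (iii) are independent of $\Pi$, and the bound in (ii) is in $L^2$. Hence
$${\rm E}\big|2\epsilon^{-1}\Sigma^\Pi_{ll}\langle A,\mathcal M(\Sigma^\Pi)\rangle-c_l\big|=o(\sqrt{\pi_k/p}),$$
and these errors sum to $o(1)$. The linear permutation statistic $\sum c_l$ has mean $(1-1/p)\alpha_0\rho_0\,{\rm tr}\Sigma=\rho+o(1)$ and variance $O(\alpha_0^2\sum_l\Sigma_{ll}^2)=O(1/p)$. Some deterministic sequence of permutations therefore satisfies (A.14).

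### A.2. Proofs of the theorems and the corollary

*Proof of Theorem 2.1(I).* The matrix $\mathbf S_2$ is invertible on $\mathcal E_p$. By (A.10), (A.13) and (A.14), Lemma A.5 applies to $Y$ and the $D_l$. With (A.11), it gives the assertion. $\square$

*Proof of Theorem 2.1(II).* Fix integers $J'>J>\nu$, and write a subscript $[m]$ for stage $n_2-m$. Limits are taken in the order $p\to\infty$, then $J'\to\infty$, then $J\to\infty$.

Apply Lemma A.2 in dimension $n_2-J$, where $R\to J$ and $\Lambda\sim n_1n_2/J$. Apply it also in dimension $n_2-J'$. For large $p$ we obtain an event in $\mathcal F:=\mathcal F_{n_2-J}$ of probability $1-O(J^{-1/20})$, to which we restrict. On it, $\chi\le2$ at all steps before stage $n_2-J$, and
$$\frac{{\rm tr}F_{[J]}}{n_1n_2}=\frac{1+O(J^{-1/20})}J,\qquad \frac{\|F_{[J]}\|_F}{n_1n_2}\lesssim J^{-3/2},\qquad \frac{{\rm tr}H_{[J']}}{n_1n_2}\lesssim\frac1{J'}.\tag{A.17}$$

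We first show that $Q_{[J']}$ has a small diagonal. Let $\varrho$ be the Euclidean norm of ${\rm diag}\,Q$. We have ${\rm E}_k(\eta\circ\eta)={\rm diag}\,Q$, ${\rm E}_k\|\eta\circ\eta\|^2\lesssim\varrho^2$ and ${\rm E}_k(\chi-1)^21_{\{\chi\le2\}}\lesssim1/m$. So (A.1) gives
$${\rm E}_k\varrho'1_{\{\chi\le2\}}\le\varrho\{(1-2/m+C/m^2)^{1/2}+Cm^{-3/2}\}\le\varrho(1-1/m+C'm^{-3/2}).$$
Iterating from $\varrho\le\sqrt{N_2}$, the mean of $\varrho_{[J']}$ on our event is $O(J'/\sqrt{n_2})$, which tends to $0$.

Let $\hat V$ consist of the last $J-\nu$ rows $v_l$. Take $\mathcal F$-measurable orthonormal bases of the ranges of $Q_{[J]}$ and $Q_{[J']}-Q_{[J]}$, and let $\mathcal Y_1,\mathcal Y_2$ be the coordinates of $\hat V$ in them. Since $\max_i(Q_{[J']})_{ii}\to0$ in probability, Lindeberg's theorem applies. The conditional law of $(\mathcal Y_1,\mathcal Y_2)$ given $\mathcal F$ converges weakly, in probability, to that of a standard Gaussian matrix. In particular, $\mathcal W=\mathcal Y_1\mathcal Y_1^\top$ converges conditionally to $\mathcal W_J$. It is thus invertible with probability tending to one on our event. Letting $J\to\infty$ proves the claim about $\mathbf S_2$.

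Let $Z$ have rows $L_{[J]}r_l$ for $l>n_2-J$. The block form of (A.1) is
$$F_{[\nu]}=F_{[J]}+Z^\top\mathcal W^{-1}Z .$$
Put $\hat B=B_{[J]}-B_{[J']}$. By (A.1), $\hat B=\hat B(Q_{[J']}-Q_{[J]})$ and $\hat B\hat B^\top=F_{[J]}-F_{[J']}$. The matrix $Z+\hat V\hat B^\top$ has rows $L_{[J']}r_l$. By (A.17), its squared Frobenius norm has conditional mean $O(n_1n_2J/J')$. So, up to an error vanishing as $J'\to\infty$,
$$ZZ^\top/(n_1n_2)=\mathcal Y_2\Psi\mathcal Y_2^\top .$$
Here $\Psi$ is $\mathcal F$-measurable and nonnegative definite, with $J\,{\rm tr}\Psi=1+O(J^{-1/20}+J/J')$ and $\|\Psi\|_F^2\lesssim J^{-3}$. As $\Psi$ ranges over a compact set, we may pass to the Gaussian limit of $(\mathcal Y_1,\mathcal Y_2)$. In that limit,
$${\rm E}\big\{\|\mathcal W^{-1/2}(\mathcal Y_2\Psi\mathcal Y_2^\top-({\rm tr}\Psi)I)\mathcal W^{-1/2}\|_F^2\,\big|\,\mathcal Y_1\big\}\le2\|\Psi\|_F^2\,{\rm tr}^2\mathcal W^{-1}.$$

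The sequence $J^{-1}{\rm tr}\mathcal W_J^{-1}$ is tight. For $\nu\ge2$ its mean is at most $1/(\nu-1)$. For $\nu=1,0$, add one Gaussian row at a time. The Schur complement formula shows that the trace of the inverse then increases by a ratio. Its denominator is chi-square, and its numerator has conditional mean one plus the previous trace. This preserves tightness.

The right side of the last display is therefore $O_P(1/J)$. Since $|\sqrt{T_{\rm r}}-c\|F_{[\nu]}\|_F|\le\sqrt p$, we conclude that
$$\sqrt{T_{\rm r}}/n_2^2-J^{-1}\|\mathcal W^{-1}\|_F\to0$$
in probability in the iterated limit.

Order the coordinates so that $\theta_l$ decreases. By (A.13) and the Efron–Stein inequality, ${\rm E}\{Y-{\rm E}(Y\mid\mathcal F)\}^2\lesssim J/p$. Let $\phi_J$ be the characteristic function of $J^{-1}\|\mathcal W_J^{-1}\|_F$. Conditioning on $\mathcal F$ and using (A.11) gives
$$\lim_{J\to\infty}\limsup_{p\to\infty}\big|{\rm E}e^{isZ_{\rm d}+it\sqrt{T_{\rm r}}/n_2^2}-\varphi_p(s)\phi_J(t)\big|=0 .$$
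Taking $s=0$ shows that $\phi_J(t)$ is a Cauchy sequence. By tightness, its limit is a characteristic function, and it defines $\sqrt{\mathcal H_\nu}$. The joint statement follows by continuous mapping along subsequences on which $Y^*$ converges.

It remains to show that $\mathcal H_\nu$ is positive and has no atoms. We may use Gaussian data. In the last step, $\varsigma=v^\top Qv$ is chi-square with $\nu+1$ degrees of freedom and is independent of $(\mathcal F_{p-1},z)$. Also
$${\rm tr}F'^2={\rm tr}F^2+2z^\top Fz/\varsigma+\|z\|^4/\varsigma^2 .$$
Conditionally, $\|z\|^2/t_1$ is a convex combination of squared standard normal variables. Moreover $t_1\ge{\rm tr}F_{[J]}$. By (A.17), $\|z\|^2/(n_1n_2)$ is thus bounded away from zero in probability. Passing to a subsequence, $\mathcal H_\nu$ has the law of $a_0+a_1/\varsigma+a_2/\varsigma^2$, where $(a_0,a_1,a_2)$ is nonnegative and independent of $\varsigma$, and $a_2>0$. This expression is positive and strictly decreasing in $\varsigma$, which proves the claim. $\square$

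*Proof of Corollary 2.1.* On symmetric matrices, let $\mathcal K X=\Sigma X\Sigma$, and let $\mathcal Q$ be the projection onto diagonal matrices. The covariance operator of $\mathcal Z$ is $\mathcal C=2\,{\rm Id}+\bar\beta\mathcal Q$. So $Y^*$ is a sum of independent centered $\chi^2_1$ variables, weighted by the eigenvalues $\omega_j\ge0$ of $\mathcal C^{1/2}\mathcal K\mathcal C^{1/2}/2$. We have
$$\|\mathcal K\|=\|\Sigma\|^2,\qquad {\rm tr}\mathcal K^2=\tfrac12(1+{\rm tr}\Sigma^4),\qquad {\rm tr}(\mathcal Q\mathcal K^2)=\textstyle\sum\theta_l^2\le\|\Sigma\|^2 .$$
Hence ${\rm Var}\,Y^*=1+O(\|\Sigma\|^2)$ and $\max\omega_j\lesssim\|\Sigma\|^2$. Under (2.3), $Y^*$ converges to $N(0,1)$, and Theorem 2.1(I) gives the first assertion.

If $\beta_1,\beta_2>-2$, then also $\max\omega_j\gtrsim\|\Sigma\|^2$. All moments of $Y^*$ are bounded, so a normal limit forces ${\rm E}Y^{*3}=8\sum\omega_j^3\to0$. This gives (2.3). Finally, if $\nu$ is constant along a subsequence, Theorem 2.1(II) and the convergence of types theorem exclude a normal limit for $T_{\rm r}$. $\square$

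*Proof of Theorem 2.2.* Let $P={\rm diag}(P_1,P_2)$ and $n=n_1+n_2$, and take $M$ from Step 2. Then
$$n^2\hat\tau=\|PMP\|_F^2-{\rm tr}^2(MP)/n=\|M\|_F^2+O_P(N),$$
since $I-P$ has rank two. The diagonal of $M$ contributes $O_P(N)$. The sum $\sum_{i\ne j}M_{ij}^2$ has mean $N(N-1)$ and variance $O(N^3)$. So $\hat\tau\to1$ in probability.

Also ${\rm E}(\mathbf S_{ll}/\Sigma_{ll}-1)^2\lesssim1/N$ uniformly in $l$. Thus ${\rm tr}\mathbf S$ and ${\rm tr}(\mathbf S\circ\mathbf S)$ are ratio consistent. Apply Slutsky's theorem with Corollary 2.1 along subsequences on which $\rho$ converges. This proves (I). Part (II) follows likewise from Theorem 2.1(II). $\square$

### A.3. Technical lemmas

**Lemma A.1.** *Let $r$ have independent entries, each with one of the two entry laws. Let $X,X'$ be symmetric, and let $\xi(X)=r^\top Xr-{\rm tr}X$.*

*(a) ${\rm E}\xi(X)\xi(X')=2\,{\rm tr}XX'+\sum_i({\rm E}r_i^4-3)X_{ii}X'_{ii}$.*

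*(b) Let $\zeta_j$ be independent centered vectors in a Hilbert space, with $\|\zeta_j\|^2$ in a UI family. Then the variables $\|\sum a_j\zeta_j\|^2$ with $\sum a_j^2\le1$ are UI. The variables $\xi(X)^2$ with $\|X\|_F\le1$ are also UI.*

*(c) If $Q$ is a projection of rank $m$, then $P(r^\top Qr<m/2)\lesssim m^{-2}$.*

*(d) For matrices $M,M'$ of the same size, ${\rm E}\|Mr\circ M'r\|^2\lesssim\sum_i(MM^\top)_{ii}(M'M'^\top)_{ii}$.*

*(e) Let $\zeta_k$ be martingale differences with $\zeta_k/\pi_k$ UI, where $\sum\pi_k\lesssim1$ and $\max\pi_k\to0$. Then $\sum\zeta_k\to0$ in $L^1$.*

*Proof.* Part (a) is (1.15) of [1]. For (b), split each $\zeta_j$ into a bounded centered part and a centered part with small second moment. The sum of the bounded parts has a bounded fourth moment. This also handles the diagonal part of $\xi(X)$. The off-diagonal part has fourth moment $O(\|X\|_F^4)$, by two applications of the Burkholder and Minkowski inequalities.

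For (c), the same bound shows that the off-diagonal part exceeds $m/4$ in absolute value with probability $O(m^{-2})$. The diagonal part is a sum of independent nonnegative variables. It has mean $m$, and their second moments sum to $O(m)$. So it is below $3m/4$ with probability at most $e^{-m/C}$.

Part (d) follows from ${\rm E}(\mathbf a^\top r)^4\lesssim\|\mathbf a\|^4$. For (e), truncate $\zeta_k$ at a large multiple of $\pi_k$, recenter, and compute the variance. $\square$

In the next three lemmas $\nu\ge1$ and the notation is that of Step 1. Put $\ell=x/\Lambda=R/(y_2m)$. Comparing sums with integrals gives
$$\frac R\Lambda\le\frac{n_1}\Lambda\le\ell\le1,\qquad \frac Rm\le\ell,\qquad p\le\Lambda,\qquad \sum\ell^2\le R,\qquad \sum\frac\ell{\sqrt m}\le2\sqrt R .\tag{A.18}$$
Put $G^0=P_1$, $g_0=n_1$, and
$$\psi_j=\chi z^\top G^jz/\Lambda,\qquad q_j={\rm E}_kz^\top G^jz/\Lambda=g_j/\Lambda+g_{j+1}/m .$$
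By (A.1), $G'=(1-1/m)(G+\chi zz^\top/\Lambda)$. Hence
$$g_j'=(1-1/m)^j\{g_j+j\psi_{j-1}+\mathcal P_j(\psi_0,\dots,\psi_{j-2})\}.\tag{A.19}$$
The polynomial $\mathcal P_j$ has nonnegative coefficients. Its monomials have degree at least two, and total weight $j$ when $\psi_i$ has weight $i+1$. In particular,
$$\mathcal P_1=0,\quad \mathcal P_2=\psi_0^2,\quad \mathcal P_3=3\psi_0\psi_1+\psi_0^3,\quad \mathcal P_4=4\psi_0\psi_2+2\psi_1^2+4\psi_0^2\psi_1+\psi_0^4 .$$
For real $k\in[0,p]$ define $\bar g_0=n_1$, $\bar q_i=\bar g_i/\Lambda+\bar g_{i+1}/m$ and, for $j\ge1$,
$$d\bar g_j/dk=j\bar g_{j-1}/\Lambda+\mathcal P_j(\bar q_0,\dots,\bar q_{j-2}),\qquad \bar g_j(0)=0.\tag{A.20}$$
This system is triangular, and $\bar g_1=Rk/p$. By induction and (A.18), $\bar g_j\lesssim R$ for $j\ge1$ and $\bar q_j\lesssim\ell$. The right side of (A.20) is nonnegative, increasing and bounded.

Let $\mathcal G_k=\{v^\top Qv\ge m/2,\ \|z\|^2\le\Lambda R^{1/30}\}$. Let $\mathcal E_k$ be the event that $\mathcal G_0,\dots,\mathcal G_{k-1}$ occur and $|g_j-\bar g_j|\le R^{19/20}$ for $j\le5$ at all stages up to $k$.

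**Lemma A.2.** *For all $p<n_2$ and all $n_1$, $P(\mathcal E_p^c)\lesssim R^{-1/20}$.*

*Proof.* We may assume that $R$ is large. Work on $\mathcal E_k$, where $q_j\lesssim\ell$ for $j\le4$ and $g_i\lesssim R^{i/5}$ for $i\ge5$. The variable $\xi_j=z^\top G^jz/\Lambda-q_j$ satisfies
$${\rm E}_k\xi_j^2\lesssim\frac{g_{2j}}{\Lambda^2}+\frac{g_{2j+2}}{m^2}\lesssim\begin{cases}\ell^2R^{-1},&j\le1,\\ \ell^2R^{-2/5},&j\le3,\\ \ell^2,&j=4.\end{cases}$$
Lemma A.1(c) and Chebyshev's inequality give $\sum P(\mathcal E_k\setminus\mathcal G_k)\lesssim\nu^{-1}+R^{-1/15}$. We also have
$${\rm E}_k(\chi-1)^21_{\mathcal G_k}\lesssim\frac1m,\qquad {\rm E}_k(\psi_j-q_j)^21_{\mathcal G_k}\lesssim\begin{cases}\ell^2R^{-1},&j\le1,\\ \ell^2R^{-2/5},&j\le3.\end{cases}\tag{A.21}$$

For $j\le5$, every monomial of $\mathcal P_j$ has the form $\psi_i\psi_{i'}\psi_0^d$ with $i,i',d\le3$. On $\mathcal G_k$, $\psi_0\le2R^{1/30}$. By (A.21) and the Cauchy–Schwarz inequality,
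$${\rm E}_k|\mathcal P_j(\psi)-\mathcal P_j(q)|1_{\mathcal G_k}\lesssim\ell^2R^{-1/5+1/10}.$$
Since $(1-1/m)^j(1+j/m)=1+O(m^{-2})$, (A.19) becomes
$$g_j'-g_j=jg_{j-1}/\Lambda+\mathcal P_j(q)+j\xi_{j-1}+{\rm err},\qquad {\rm E}_k|{\rm err}|1_{\mathcal G_k}\lesssim\ell^2R^{-1/10}+\ell m^{-1/2}.$$
Let $S$ be the sum, over $j\le5$, of $\sum|{\rm err}|1_{\mathcal E_k\cap\mathcal G_k}$ and the largest absolute partial sum of the $\xi_{j-1}1_{\mathcal E_k}$. By Doob's inequality and (A.18), ${\rm E}S\lesssim R^{9/10}$.

Suppose $|g_i-\bar g_i|\le\varepsilon$ for all $i<j$ at the stages considered. Then the drift $jg_{j-1}/\Lambda+\mathcal P_j(q)$ differs from the right side of (A.20) by $O(\varepsilon/\Lambda+\varepsilon\ell^2/R)$. These differences sum to $O(\varepsilon)$. The Riemann sum error for (A.20) is $O(1)$ by monotonicity. Induction on $j$ shows that, on $\mathcal E_k\cap\mathcal G_k$, $|g_j-\bar g_j|\le C(S+1)$ at all stages up to $k+1$. Hence
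$$\mathcal E_p^c\subset\{C(S+1)>R^{19/20}\}\cup\bigcup_k(\mathcal E_k\setminus\mathcal G_k),$$
and Markov's inequality completes the proof. $\square$

**Lemma A.3.** *At each stage $k$, with expectations restricted to $\mathcal E_k$,*
$${\rm E}\|\mathcal D(Q)\|\lesssim R^{-1/3}\sqrt m,\qquad {\rm E}\|\mathcal D(G)\|\lesssim1,\qquad {\rm E}\|\mathcal D(B^\top G^jB)\|\lesssim R^{-1/3}\sqrt R\,\lambda\quad(j=0,1).$$

*Proof.* All four vectors vanish at stage $0$. Denote the values of $m,\lambda$ at the target stage by $m_0,\lambda_0$; sums below run over earlier stages.

Each update consists of terms $\phi\,(Mr)(M'r)^\top$ with $\mathcal F_k$-measurable $M,M'$. The scalar $\phi$ has an $\mathcal F_k$-measurable approximation $\bar\phi$, obtained by replacing $\chi$ by $1$ and $\psi_j$ by $q_j$. For a deterministic $\phi_*$ specified below, (A.21) gives
$$|\bar\phi|\lesssim\phi_*,\qquad {\rm E}_k(\phi-\bar\phi)^21_{\mathcal G_k}\lesssim R^{-2/3}\phi_*^2 .$$
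Say that the term has size $\Xi$ if $\phi_*^2{\rm E}_k\|Mr\circ M'r\|^2\lesssim\Xi^2$. Sizes are computed from Lemma A.1(d).

After applying $\mathcal D$, the term splits into three parts: the drift $\bar\phi\,\mathcal D(MM'^\top)$, a martingale difference of $L^2$ norm $O(\Xi)$, and an error of $L^1$ norm $O(R^{-1/3}\Xi)$. Suppose that
$$\sum\Xi\lesssim S,\qquad \max\Xi\lesssim S/R.\tag{A.22}$$
Then the last two parts add up to $O(R^{-1/3}S)$ in $L^1$. This remains true after multiplying the steps by deterministic factors in $[0,1]$.

For $Q$, divide the update by $m-1$. The drift leaves $\mathcal D(Q)/m$ unchanged. The size is $m^{-3/2}$, with $\phi=\chi$ and $\phi_*=1$. So (A.22) holds with $S=m_0^{-1/2}$.

For $G$, the drift multiplies $\mathcal D(G)$ by $1-m^{-2}$, and the size is $\|H\|_F/\Lambda\lesssim\ell/\sqrt R$. Here $\phi=\chi$ has the smaller error $O(m^{-1/2})$. By (A.18), the total is $O\{(\sum\ell^2/R)^{1/2}+\sum\ell/\sqrt{Rm}\}=O(1)$.

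For the remaining two matrices, put $\vartheta_j=B^\top G^jz$. By (A.1), for $j=0,1$,
$$B'^\top G^jB'=B^\top G^jB+\frac\chi m(\vartheta_j\eta^\top+\eta\vartheta_j^\top)+\frac{\Lambda\chi\psi_j}{m^2}\eta\eta^\top,$$
$$B'^\top G'B'=\Big(1-\frac1m\Big)\Big\{B'^\top GB'+\frac\chi\Lambda(\vartheta_0+\lambda\psi_0\eta)(\vartheta_0+\lambda\psi_0\eta)^\top\Big\}.$$
Up to transposition, three kinds of terms occur.

| Term | $\phi$ | $\phi_*$ | Size | Drift |
|---|---|---|---|---|
| $\phi\,\vartheta_j\eta^\top/m$ | $\chi,\ \chi\psi_0$ | $1$ | $\Xi_1=\sqrt R(1+\lambda)/m$ | $0$ |
| $\phi\,\Lambda\eta\eta^\top/m^2$ | $\chi\psi_0,\ \chi\psi_1,\ \chi\psi_0^2$ | $\ell$ | $\Xi_2=\lambda\ell/\sqrt m$ | $\bar\phi\Lambda m^{-2}\mathcal D(Q)$ |
| $\phi\,\vartheta_0\vartheta_0^\top/\Lambda$ | $\chi$ | $1$ | $\Xi_1$ | $\mathcal D(B^\top B)/\Lambda+\mathcal D(B^\top GB)/m$ |

The first row uses $BQ=0$, $Q_{ii}\le1$ and ${\rm tr}(G^{2j}FH)\lesssim R(\lambda+\lambda^2)$. The third uses ${\rm tr}(FH)^2\lesssim R\lambda^2(1+\lambda)^2$.

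Both sizes satisfy (A.22) with $S=\sqrt R\lambda_0$. Indeed,
$$\sum\Xi_1\le\frac{\sqrt R(p+\Lambda)}{m_0},\qquad \Xi_1\le S\Big(\frac1\Lambda+\frac1{m_0}\Big),\qquad \sum\Xi_2\le2S,\qquad \Xi_2\le\frac{\lambda_0}{\sqrt R}.$$
By the bound for $Q$, the drift in the second row is $O(R^{-1/3}\Xi_2)$ in $L^1$. This proves the case $j=0$. That case shows that $\mathcal D(B^\top B)/\Lambda$ is $O(R^{-1/3}\Xi_1)$ in $L^1$. The remaining drift, together with the factor $1-1/m$, multiplies $\mathcal D(B^\top GB)$ by $1-m^{-2}$. This proves the case $j=1$. $\square$

**Lemma A.4.** *Let a bar denote the value of a trace after $g_j,\gamma,(m+1)F$ are replaced by $\bar g_j,\bar\gamma,\Lambda G$. Put $\Delta=(x-n_1)(x+n_2)$ and $\zeta=x-n_1+x_*f$. Then*
$$\overline{{\rm tr}K}=x_*^2\bar yf,\qquad \frac{\overline{{\rm tr}KH}}m=\frac d{dk}\frac{\zeta^2}2,\qquad \bar t_2+\frac{\bar t_1^2}m=\frac{d\Delta}{dk},$$
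$$\overline{{\rm tr}(KH)^2}+\frac{(\overline{{\rm tr}KH})^2}m=\frac d{dk}\Big(\Delta\zeta^2+\frac{\Delta^2}2\Big).$$
*The pair $(\Delta,\zeta)$ equals $(0,x_*f)$ at $k=0$ and $(x_*^2h^2,\,x_*(f+y_2))$ at $k=p$.*

*Proof.* Let $\Phi_j(\psi)=j\psi_{j-1}+\mathcal P_j(\psi)$. By (A.20), the functions $\bar f_j=\lambda^j\bar g_j$ satisfy
$$d\bar f_j/dk=\Phi_j\big(\{(\bar f_i+\bar f_{i+1})/m\}_{i<j}\big).$$
The polynomial $\Phi_j$ expresses the change in the trace of a $j$th power under a rank-one update. Shifting the matrix by the identity shows that the family $(\Phi_j)$ commutes with the binomial transform. So $\bar t_j=\sum_i\binom ji\bar f_i$ satisfies $d\bar t_j/dk=\Phi_j(\bar t_1/m,\dots,\bar t_j/m)$, with $\bar t_j(0)=n_1$.

Put $\phi_j=m^{j-1}\bar t_j/x$ and use $d/dk=(x/m)\,d/dx$. Then $\phi_1=1$ and
$$\frac{d\phi_2}{dx}=1,\qquad \frac{d\phi_3}{dx}=3\phi_2+x,\qquad \frac{d\phi_4}{dx}=4\phi_3+2\phi_2^2+4x\phi_2+x^2,$$
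with $\phi_j=n_2^{j-1}$ at $x=n_1$. The solution is
$$\phi_2=x+n_2-n_1,\qquad \phi_3=\phi_2^2+\Delta,\qquad \phi_4=\phi_2^3+3\Delta\phi_2+\Delta x,$$
as one checks using $d\Delta/dx=\phi_2+x$.

The replaced $K$ is $mH+\omega P_1$, where $\omega=\bar\gamma-m=x_*f-n_2$. Thus $\zeta=\phi_2+\omega$, $\overline{{\rm tr}K}=n_1(n_2+\omega)$ and $\overline{{\rm tr}KH}=x\zeta$. Also
$$\overline{{\rm tr}(KH)^2}=\frac xm(\phi_4+2\omega\phi_3+\omega^2\phi_2)=\frac xm\{\phi_2\zeta^2+2\Delta\zeta+\Delta(\phi_2+x)\}.$$
The stated identities follow. $\square$

The last lemma adapts the characteristic function proof of the martingale central limit theorem. Its use of one-coordinate covariances is in the spirit of [3]. It requires no normal limit for $Y$.

**Lemma A.5.** *For each $p$, let $r_1,\dots,r_p$ be independent. Let $Y$ be a square integrable function of them such that $\delta_l=Y-{\rm E}^{(l)}Y$ satisfies $\sum{\rm E}\delta_l^2\lesssim1$. Let $D_l$ be martingale differences for $(\mathcal F_l)$ with $D_l^2/\pi_l$ UI, where $\sum\pi_l\le1$ and $\max\pi_l\to0$. Suppose there are constants $v_l^*,c_l$ such that*
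$$\varepsilon_l={\rm E}|{\rm E}^{(l)}D_l^2-v_l^*|+{\rm E}|{\rm E}^{(l)}(D_l\delta_l)-c_l|$$
*satisfies $\sum\varepsilon_l\to0$. Then, for all real $s,t$,*
$${\rm E}e^{isY+it\sum D_l}-\exp\Big(-\frac{t^2}2\sum v_l^*-st\sum c_l\Big){\rm E}e^{isY}\to0 .$$

*Proof.* Constants here may depend on $s,t$. For real $D,\delta$ and $0<\kappa<1$,
$$(e^{itD}-1)e^{is\delta}=itD-\tfrac12t^2D^2-stD\delta+O\big\{\kappa(D^2+\delta^2)+(D^2+|D\delta|)1_{\{|D|>\kappa\}}\big\}.$$
Take $(D,\delta)=(D_l,\delta_l)$. By uniform integrability and the Cauchy–Schwarz inequality, the expected absolute remainders sum to $O(\kappa)+o(1)$. Since $\kappa$ is arbitrary, they sum to $o(1)$.

Put $b_l=t^2v_l^*/2+stc_l$. Then $|b_l|\lesssim\pi_l+(\pi_l{\rm E}\delta_l^2)^{1/2}+\varepsilon_l$, so $\sum|b_l|\lesssim1$ and $\sum b_l^2\to0$. Let $\phi_l={\rm E}\exp(isY+it\sum_{j\le l}D_j)$. Multiply the expansion by $\exp(is{\rm E}^{(l)}Y+it\sum_{j<l}D_j)$, which does not depend on $r_l$, and take expectations. Replacing ${\rm E}^{(l)}Y$ by $Y$ afterwards costs $O(|b_l|\,{\rm E}|\delta_l|)$, and these costs sum to $o(1)$. We obtain
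$$\phi_l=(1-b_l)\phi_{l-1}+{\rm err}_l,\qquad \sum|{\rm err}_l|\to0 .$$
Iterating this relation proves the lemma. $\square$
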